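# An exact oracle inequality and a characterization of consistency for $L_2$ kernel classification

Claude

*Autonomous unpublished manuscript*

**Abstract**—The $L_2$ kernel classifier of Kim and Scott weights Gaussian kernels of bandwidth $\sigma$ so as to minimize an estimate of the integrated squared error (ISE) of a difference of densities. Its known guarantees are an oracle inequality with remainder of order $\sigma^{-d}\sqrt{\ln n/n}$, and consistency for twice differentiable densities when $\sigma\to0$ and $n\sigma^{2d}/\ln n\to\infty$. We give sharp forms of both. The remainder is reduced to an explicit multiple of $\ln^{d/2}(n\sigma^d)/(n\sigma^d)$. For polynomially decreasing bandwidths, no estimator improves on it, even in the leading constant. We then prove that, for patterns with density $f$, the classifier is consistent for every distribution of the labels if and only if $\sigma\to0$, $n\sigma^d\to\infty$, and $f$ is square integrable. In particular, and unlike the Parzen window rule, it is not universally consistent for any deterministic bandwidth sequence.

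**Index Terms**—kernel methods, integrated squared error, oracle inequality, minimax regret, Bayes consistency

## 1 Introduction

Binary classification asks for a rule that predicts a label $y\in\{-1,+1\}$ from a pattern $X\in\mathbb R^d$, using $n$ labeled examples. The Parzen window rule takes a vote in which each example is weighted by a kernel centered at its pattern. Kim and Scott [1] proposed to give each example a further nonnegative coefficient, chosen by a quadratic program that targets the ISE. The resulting classifier is sparse in practice and needs no regularization parameter.

The analysis in [1] rests on an oracle inequality with remainder of order $\sigma^{-d}\sqrt{\ln n/n}$. From it, consistency in probability is deduced for densities with square integrable Hessians, provided $\sigma\to0$ and $n\sigma^{2d}/\ln n\to\infty$. For $d\ge4$ this excludes even the usual bandwidth $n^{-1/(d+4)}$.

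In this paper we determine the exact remainder and the exact conditions for consistency. If the class sizes are $n_\pm$ and the target is $f_+-\gamma f_-$, the remainder is asymptotically
$$V_d\Big(\frac1{n_+}+\frac{\gamma^2}{n_-}\Big)\frac{\ln^{d/2}(m\sigma^d)}{\sigma^d},$$
where $V_d$ is $(2\pi)^{-d}$ times the volume of the unit ball, and $m$ is an effective sample size, equal to $n$ for the default $\gamma$. We prove a matching lower bound over all estimators.

Since the logarithm involves only $m\sigma^d$, we obtain almost sure consistency under the classical conditions $\sigma\to0$ and $n\sigma^d\to\infty$, for every square integrable pattern density and with no smoothness. We also prove that these three conditions are necessary. The need for square integrability holds density by density. For example, if the pattern is a single $\chi^2_1$ variable, then every bandwidth sequence fails on some labeling.

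### 1.1 Related work

The one-class version of the method is due to D. Kim [2] and to Girolami and He [3], and it was analyzed in [1]. Cruz Cortés and Scott [4] treat signed weights and a fixed bandwidth, again with a square-root remainder. Rigollet and Tsybakov [5] study convex aggregation in $L_2$, for dictionaries that are fixed or built from an independent sample. Our notion of an optimal remainder comes from that literature, as does the use of convexity to get leading constant one. Sugiyama et al. [6] obtain rates for a ridge-penalized, unconstrained estimate of a difference of densities.

For Gaussian location mixtures of fixed scale, the minimax squared $L_2$ risk has order $\ln^{d/2}n/n$ [7], [8]. Nguyen et al. [9] use the Fourier decay of the kernel to get fast rates for least squares estimators in such models. We borrow from this work the idea of cutting frequencies at the square root of a logarithm. Here the true densities need not be mixtures, and the bandwidth may shrink almost as fast as $n^{-1/d}$. An $L_4$ estimate of the high frequencies lets us keep the exact constant in this setting.

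Our characterization is modeled on Devroye's equivalence theorem for kernel density estimates [10]. The Parzen window rule is consistent for every distribution when $\sigma\to0$ and $n\sigma^d\to\infty$ [11, Ch. 10], so the integrability condition is caused by optimizing the weights. The passage from ISE to probability of error goes back to Wolverton and Wagner [12].

### 1.2 Organization

Section 2 recalls the classifier, and Section 3 states the performance guarantees. Section 4 uses the optimality conditions of the quadratic program to explain how consistency can fail. Section 5 concludes. The longer proofs are in the appendices.

## 2 $L_2$ Kernel Classification

We write $\|\cdot\|$ for the $L_2(\mathbb R^d)$ norm, $|K|$ for the Lebesgue measure of a set, and $\mu(u)=\int u\,d\mu$. The kernel $k=k_\sigma$ is the $\mathcal N(0,\sigma^2I)$ density. The letters $C,c$ denote positive constants that may change from line to line.

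Let $f_\pm$ be the class-conditional densities. Let $I_\pm$ index the examples in the two classes, with sizes $n_\pm\ge2$ and empirical distributions $P_\pm$. For $\gamma\ge0$, the target is $d_\gamma=f_+-\gamma f_-$. Put $Y_i=1$ on $I_+$ and $Y_i=-\gamma$ on $I_-$, and define
$$g_\alpha=\sum_{i=1}^n\alpha_iY_i\,k(\cdot-X_i),\qquad A=\Big\{\alpha\ge0:\ \sum_{I_+}\alpha_i=\sum_{I_-}\alpha_i=1\Big\}.$$
The loss is $ISE(\alpha)=\|g_\alpha-d_\gamma\|^2$. Its cross term $H(\alpha)=\int g_\alpha d_\gamma$ is estimated by $H_n(\alpha)=\sum_i\alpha_iY_i\widehat h_i$. Here $\widehat h_i$ is the value at $X_i$ of the Parzen estimate $k*(P_+-\gamma P_-)$, with $X_i$ left out of the empirical distribution of its class. The method of [1] computes
$$\widehat\alpha=\arg\min_{\alpha\in A}\ \|g_\alpha\|^2-2H_n(\alpha)\tag{1}$$
and predicts $+1$ exactly where $g_{\widehat\alpha}\ge0$.

## 3 Statistical Performance Analysis

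In Sections 3.1–3.3, $n_\pm$ and $\gamma$ are deterministic, the two classes are independent i.i.d. samples, and $d_\gamma\in L_2$. Set
$$b=1+\gamma,\quad v=\frac1{n_+}+\frac{\gamma^2}{n_-},\quad m=\frac{b}{\max\{1/n_+,\gamma/n_-\}},\quad N=m\sigma^d,\quad \tau=\frac b{\sqrt N}.$$
Then $m\ge2$ and $v\sigma^{-d}\le\tau^2$. For the default choice $\gamma=n_-/n_+$ we have $m=n$. With $\bar f=(f_++\gamma f_-)/b$, whose norm may be infinite, set
$$\ell=\ln\big(e+\min\{m,N\|\bar f\|^2\}\big),\qquad \rho=(\ln m)^{d/2}\sqrt{e^\ell/m},$$
$$\Delta(t)=\big(V_d\,v\,\sigma^{-d}\ell^{d/2}\big)^{1/2}+C_d\,\tau\big(\ell^{(d-1)/4}+\sqrt{\rho t}\big),$$
where $C_d$ is a sufficiently large constant depending only on $d$.

### 3.1 Concentration inequality for $H_n(\alpha)$

Let $\nu$ be the signed measure $P_+-\gamma P_--d_\gamma\,dx$. Putting the omitted point back into $\widehat h_i$ gives
$$H_n(\alpha)-H(\alpha)=\nu(g_\alpha)-\sum_\pm\sum_{i\in I_\pm}\alpha_iY_i^2\,\frac{k(0)-k*P_\pm(X_i)}{n_\pm-1}.\tag{2}$$
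The double sum lies between $0$ and $2vk(0)\le\tau^2$. We control $\nu$ on
$$U_\sigma=\{k_\sigma*\mu:\ \mu\text{ a signed measure of total variation at most }2b\},$$
which contains every difference $g_\alpha-g_{\alpha'}$.

**Lemma 1:** Let $S=\sup_{u\in U_\sigma}|\nu(u)|/\max\{\|u\|,\tau\}$. Then $\mathbf E(S+2\tau)^2\le\Delta(0)^2$, and for $0\le t\le\sqrt m$,
$$\mathbf P\{S+2\tau>\Delta(t)\}\le e^{-t}.$$

Appendix A contains the proof.

### 3.2 Oracle inequality

**Theorem 1:** For $0\le t\le\sqrt m$, with probability at least $1-e^{-t}$,
$$ISE(\widehat\alpha)\le\inf_{\alpha\in A}ISE(\alpha)+\Delta(t)^2.$$
On the same event, this holds with the same remainder for all bandwidths larger than $\sigma$. Moreover, $\mathbf E[ISE(\widehat\alpha)-\inf_AISE]\le\Delta(0)^2$.

*Proof:* Let $\alpha\in A$ and $u=g_{\widehat\alpha}-g_\alpha$. The objective in (1) is quadratic and $A$ is convex, so its value at $\alpha$ exceeds its minimum by at least $\|u\|^2$. By (2),
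$$ISE(\widehat\alpha)-ISE(\alpha)\le2\nu(u)+2\tau^2-\|u\|^2\le2S(\|u\|+\tau)+2\tau^2-\|u\|^2\le(S+2\tau)^2.$$
Now apply Lemma 1. For $\sigma'>\sigma$ we have $U_{\sigma'}\subset U_\sigma$ and $k_{\sigma'}(0)\le k_\sigma(0)$, so the same chain applies. □

The remainder cannot be improved by another choice of weights, or by any other estimator.

**Theorem 2:** Fix $\gamma\ge0$ and $a>0$. Suppose that $N\to\infty$ and $\sigma\le m^{-a}$, and let $T=V_d\,v\,\sigma^{-d}\ln^{d/2}N$. Then
$$\inf_{\tilde d}\ \sup_{\|f_+\|,\|f_-\|\le2}\mathbf E\Big[\|\tilde d-d_\gamma\|^2-\inf_{\alpha\in A}ISE(\alpha)\Big]=(1+o(1))\,T,$$
where $\tilde d$ ranges over all estimators. The value $(1+o(1))T$ is attained by $\tilde d=g_{\widehat\alpha}$.

The upper bound follows from Theorem 1, since $\ell\le\ln(e+4N)$ and $\tau^2=O(v\sigma^{-d})$ for fixed $\gamma$. The lower bound is proved in Appendix B.

### 3.3 ISE consistency

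The next result is uniform in the bandwidth. It therefore covers any data-driven choice within the stated range.

**Theorem 3:** Let $f_\pm\in L_2$, and let $\gamma$ stay bounded. Suppose that $\underline\sigma\le\overline\sigma$, $\overline\sigma\to0$ and $m\underline\sigma^d\to\infty$. Then for every $\epsilon>0$ and all large $n$,
$$\mathbf P\Big\{\sup_{\underline\sigma\le\sigma\le\overline\sigma}ISE(\widehat\alpha)>\epsilon\Big\}\le\exp(-m^{1/3}).$$

*Proof:* Compute $S,\tau,N,\Delta$ at $\underline\sigma$, and let $\sigma\in[\underline\sigma,\overline\sigma]$. Uniform weights give $g_\alpha=k_\sigma*d_\gamma+k_\sigma*\nu$. Since $k_\sigma*k_\sigma*\nu\in U_{\underline\sigma}$,
$$\|k_\sigma*\nu\|^2=\nu(k_\sigma*k_\sigma*\nu)\le S\max\{\|k_\sigma*\nu\|,\tau\}.$$
Hence $\|k_\sigma*\nu\|\le\max\{S,\tau\}$. The proof of Theorem 1 then gives
$$ISE(\widehat\alpha)^{1/2}\le\|k_\sigma*d_\gamma-d_\gamma\|+2(S+2\tau).$$
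The first term tends to zero uniformly. For the second, apply Lemma 1 with $t=m^{1/3}$. As $e^\ell\le CN$,
$$\Delta(t)^2\le CN^{-1}\ln^{d/2}N+CN^{-1/2}m^{-1/6}\ln^{d/2}m\to0.\qquad\square$$

### 3.4 Bayes error consistency

Now let $(X_i,y_i)$ be i.i.d. The pattern has distribution $P$ with density $f$, and $\eta(x)=\mathbf P\{y=1\mid X=x\}$. We call $\eta$ a *labeling* if $p=\int\eta f\in(0,1)$. As in [1], take $\gamma=n_-/n_+$, so that $N=n\sigma^d$. If a class has fewer than two examples, set $g_{\widehat\alpha}=0$. Let $L_n$ be the probability of error given the training data, and let $L^*$ be the Bayes error.

**Theorem 4:** For every density $f$ on $\mathbb R^d$ and every deterministic sequence $\sigma=\sigma_n>0$, the following are equivalent.

- (i) $f\in L_2$, $\sigma\to0$, and $n\sigma^d\to\infty$.
- (ii) For every labeling, $ISE(\widehat\alpha)\to0$ and $L_n\to L^*$ almost surely.
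- (iii) For every labeling, $L_n\to L^*$ in probability.

Furthermore, if $\sigma\to0$ and $n\sigma^d\to\infty$ but $f\notin L_2$, there is a labeling with $L^*=0$ for which the expected error rate on the positive class tends to one along a subsequence.

*Proof that (i) implies (ii):* We have $f_\pm\in L_2$. Condition on the sequence of labels. Almost surely $\gamma\to\gamma^*=(1-p)/p$, so Theorem 3 and the Borel–Cantelli lemma give $ISE(\widehat\alpha)\to0$. It follows that $\|g_{\widehat\alpha}-d_{\gamma^*}\|\to0$. Where the classifier disagrees with the Bayes rule, $|d_{\gamma^*}|\le|g_{\widehat\alpha}-d_{\gamma^*}|$. Thus for every ball $K$,
$$L_n-L^*\le p\,|K|^{1/2}\|g_{\widehat\alpha}-d_{\gamma^*}\|+p\int_{K^c}|d_{\gamma^*}|.$$
Let $n\to\infty$ and then enlarge $K$. □

Clearly (ii) implies (iii). The remaining assertions are proved in Appendix D.

### 3.5 Application to density estimation

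With $\gamma=0$ and a single sample of size $n$ from $f$, we have $m=n$ and $v=1/n$, and (1) is the estimator of [2], [3]. Theorems 1 and 3 give the following.

**Corollary 1:** If $f\in L_2$, $\sigma\to0$ and $n\sigma^d\to\infty$, then $\|g_{\widehat\alpha}-f\|\to0$ almost surely, and
$$\mathbf E\|g_{\widehat\alpha}-f\|^2\le\mathbf E\inf_\alpha\|g_\alpha-f\|^2+(V_d+o(1))\frac{\ln^{d/2}(n\sigma^d)}{n\sigma^d}.$$

## 4 Interpretation through the Optimality Conditions

In the setting of Section 3.4, rescale the solution by $n_+/n$. Define
$$\mu_\pm=\frac{n_\pm}n\sum_{I_\pm}\widehat\alpha_i\delta_{X_i},\quad \mu=\mu_+-\mu_-,\quad D=\frac1n\sum_iy_i\delta_{X_i},\quad h_i=\frac{n_+}n\widehat h_i,$$
$$g=k*\mu,\qquad \bar k=k*k,\qquad G=\bar k*\mu.$$
The measure $|\mu|=\mu_++\mu_-$ has mass one, and the classifier is the sign of $g$. The objective (1) becomes $\|k*\mu\|^2-2\sum_i\mu\{X_i\}h_i$. From the definition of $\widehat h_i$,
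$$|h_i-k*D(X_i)|\le\frac1N,\qquad |h_i|\le\frac2n\sum_{j\ne i}k(X_i-X_j).\tag{3}$$
The Karush–Kuhn–Tucker conditions provide numbers $\lambda_\pm$ such that
$$y_i\big(h_i-G(X_i)\big)\le\lambda_{\pm}\quad(i\in I_\pm),\qquad\text{with equality if }\widehat\alpha_i>0.\tag{4}$$
Up to scaling, $\lambda_\pm$ are the two slack variables of the primal problem in [1]. The next lemma, proved in Appendix C, bounds the multiplier of a dominant class.

**Lemma 2:** There is $p_0\in(0,1)$, depending only on $d$, with the following property. Let $f$ be any density. Let the labeling, which may depend on $n$, satisfy $p\le p_0$ and $np\to\infty$.

- (a) If $\liminf N\ge N_0>0$, then $\mathbf P\{\lambda_-\le B\}\to1$ for some $B\ge1$ depending only on $f$ and $N_0$.
- (b) If $N\to0$, then $\mathbf P\{\lambda_-\le-c/N\}\to1$ for some $c>0$.

The role of square integrability can now be described informally. Suppose that, where $f\approx M$, the labels alternate in stripes whose contrast the kernel reduces by the factor $\Lambda/M$. Keeping the residuals in (4) well below $\Lambda$ then takes weight of order $M^2/\Lambda$ per unit volume. The total demand is of order $\int f^2/\Lambda$, while the total weight is one. If $f\notin L_2$, a set of arbitrarily small probability can thus force a large multiplier. By Lemma 2 it belongs to the minority class, which then receives almost no weight near typical patterns.

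## 5 Conclusion

The $L_2$ kernel classifier competes with the best weights at the smallest possible worst-case cost, including the constant. It needs the same bandwidth conditions as the Parzen window rule and no smoothness, but it does need a square integrable pattern density.

These results concern the Gaussian kernel in fixed dimension. The unfavorable labelings in Theorem 4 depend on the bandwidth sequence. We do not settle whether a data-driven bandwidth can restore consistency outside $L_2$.

## Appendix A: Proof of Lemma 1

Here constants depend only on $d$. Dividing the patterns by $\sigma$ multiplies $S$, $\tau$ and $\Delta(t)$ by $\sigma^{d/2}$, and leaves $\ell$ and $\rho$ unchanged. So assume $\sigma=1$ and $\tau=b/\sqrt m$.

The measure $\nu$ is a sum of independent centered point masses with weights $\pm w_i$, where $w_i=1/n_+$ or $\gamma/n_-$. We have $w_i\le b/m$, $\sum w_i^2=v$, and $\sum w_i\,\mathrm{Law}(X_i)=b\bar f\,dx$.

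*Frequency decomposition.* Fix a smooth nonincreasing $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $r\ge1$, let $\phi_r$ have Fourier transform $\chi(|\omega|-r)$. Then $\|\phi_r\|^2$ and $\|\phi_r\|_\infty$ are at most $V_d(r+1)^d$. Put $R=\sqrt\ell+1$. Each $u\in U_1$ has an integrable Fourier transform, so
$$u=\phi_R*u+\sum_{r=R,R+1,\dots}u_r,\qquad u_r=(\phi_{r+1}-\phi_r)*u,$$
with uniform convergence.

*Low frequencies.* We have $|\nu(\phi_R*u)|\le W_0\|u\|$, where $W_0=\|\phi_R*\nu\|$ satisfies
$$\mathbf EW_0^2\le v\|\phi_R\|^2\le V_dv(\sqrt\ell+2)^d.$$

*High frequencies.* The Fourier transform of $(\phi_{r+1}-\phi_r)*k$ is supported in $r\le|\omega|\le r+2$. Its derivatives of order at most $d$ are bounded by $Cr^de^{-r^2/2}$. The inequality $\|h\|_1\le C\|(1+|x|)^dh\|$ and Plancherel's theorem therefore give $\|u_r\|_1\le Cb\,r^{2d}e^{-r^2/2}$. Also $\|u_r\|\le\|u\|$ and $u_r=\phi_{r+2}*u_r$. By Hölder's inequality and $\|h\|_{4/3}\le\|h\|_1^{1/2}\|h\|^{1/2}$,
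$$|\nu(u_r)|\le\|\phi_{r+2}*\nu\|_4\|u_r\|_{4/3}\le Cb^{1/2}r^de^{-r^2/4}\|\phi_{r+2}*\nu\|_4\,\|u\|^{1/2}.$$
Expanding the fourth moment of a sum of independent centered variables and integrating,
$$\mathbf E\|\phi_r*\nu\|_4^4\le\frac{3b^4}{m^2}\|\phi_r^2*\bar f\|^2+\frac{16b^4}{m^3}\|\phi_r\|_4^4\le\frac{Cb^4r^{3d}e^\ell}{m^3}.$$
The last step uses $\|\phi_r^2*\bar f\|\le\min\{\|\phi_r\|^2\|\bar f\|,\|\phi_r\|_4^2\}$.

For $r\ge R$ we have $r^2-\ell\ge2r-1$. Minkowski's inequality now shows that $\sum_r|\nu(u_r)|\le W_1\tau^{3/2}\|u\|^{1/2}$, where $W_1$ does not depend on $u$ and
$$(\mathbf EW_1^4)^{1/4}\le C\sum_rr^{2d}e^{-(r^2-\ell)/4}\le C.$$
Thus $S\le W_0+\tau W_1$. Since $(\sqrt\ell+2)^{d/2}\le\ell^{d/4}+C\ell^{(d-1)/4}$, the moment bound follows.

*Deviations.* We use Talagrand's inequality in the form of [13, Theorem 1.1]. Let $S$ be a countable supremum of sums $\sum_i\zeta_i(X_i)$ of centered functions of independent variables. Suppose each summand is bounded by $K$ in absolute value and each sum has variance at most $s^2$. Then
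$$\mathbf P\{S\ge\mathbf ES+x\}\le\exp\Big(-\frac{x^2}{2(s^2+2K\mathbf ES)+3Kx}\Big).$$

Our class of functions $h=u/\max\{\|u\|,\tau\}$ is symmetric and separable in the uniform norm. Split the Fourier inversion integral of $u$ at $r=\sqrt{2\ln m}$. This gives $\|u\|_\infty\le Cr^{d/2}\|u\|+Cbe^{-r^2/4}$, and $be^{-r^2/4}=\tau$. Hence $\|h\|\le1$ and $\|h\|_\infty\le J:=C(\ln m)^{d/4}$, with $J\ge1$. We may take
$$K=\frac{2\tau J}{\sqrt m},\qquad s^2=\tau^2\sup_h\int h^2\bar f\le\tau^2J^2\min\{1,\|\bar f\|\}\le C\tau^2\rho.$$
Since $\mathbf ES\le C\tau J$, we have $K\mathbf ES\le C\tau^2\rho$. For $t\le\sqrt m$ we also have $K^2t^2\le C\tau^2\rho t$. So $S\le\mathbf ES+C\tau\sqrt{\rho t}$ with probability at least $1-e^{-t}$. □

## Appendix B: Proof of the lower bound in Theorem 2

We construct a prior under which the Bayes risk is nearly $T$, while the best weights have much smaller error. If $\gamma=0$, ignore the negative class. Fix $\epsilon\in(0,1/4)$ and large numbers $K,\Lambda$. Put $\Omega=\sigma^{-1}\sqrt{(1-\epsilon)\ln N}$ and $Q=[0,1]^d$.

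*The prior.* Pack $[\epsilon,1-\epsilon]^d$ with a grid of cubes of side $\Lambda/\Omega$. On each cube, take the real trigonometric orthonormal basis functions whose frequency is nonzero and has norm at most $(1-2\epsilon)\Omega$. Extend them by zero and call them $e_1,\dots,e_J$. They are orthonormal and have integral zero. Counting lattice points gives
$$J/(V_d\Omega^d)\to(1-2\epsilon)^{2d}$$
as $m\to\infty$ and then $\Lambda\to\infty$.

Let the $\xi_{\pm,j}$ be independent, with $\sqrt{n_\pm}\,\xi_{\pm,j}/K$ having density $\cos^2(\pi x/2)$ on $[-1,1]$. Set
$$f_\pm=k*1_Q+u_\pm,\qquad u_\pm=\sum_j\xi_{\pm,j}e_j.$$
Each cube carries a bounded number of the $e_j$, so $\|u_\pm\|_\infty\le C(\Omega^d/m)^{1/2}\to0$. For large $m$, the $f_\pm$ are therefore densities with $\|f_\pm\|\le2$. They are bounded below on $Q$, and they equal $1+o(1)$ on the supports of the $e_j$.

*The Bayes risk.* The van Trees inequality [14] applies to a regular one-parameter model with Fisher information at most $I$, and an absolutely continuous prior density that vanishes at its endpoints and has Fisher information $I_0$. It states that the quadratic Bayes risk is at least $1/(I+I_0)$.

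For $\xi_{\pm,j}$, with the other coordinates given, the information is $n_\pm\int e_j^2/f_\pm=n_\pm(1+o(1))$, and $I_0=\pi^2n_\pm/K^2$. The two classes are independent under the posterior, so their posterior variances add. Bessel's inequality gives, on average over the prior,
$$\mathbf E\|\tilde d-d_\gamma\|^2\ge\frac{Jv}{1+\pi^2/K^2+o(1)}.\tag{5}$$

*The best weights.* Let $\phi$ have Fourier transform $\chi_0(\omega/\Omega)$. Here $\chi_0$ is smooth with values in $[0,1]$, equals $1$ for $|\omega|\le1-\epsilon$, and vanishes for $|\omega|\ge1$. The transform of $e_j$ consists of two translates of the transform of the indicator of its cube. Their centers are at distance at least $\epsilon\Omega$ from the region where $\chi_0(\omega/\Omega)\neq1$. So $\max_j\|\phi*e_j-e_j\|^2\le\delta_\Lambda$, where $\delta_\Lambda$ does not depend on $m$ and tends to zero as $\Lambda\to\infty$.

Let $\psi$ have Fourier transform $\chi_0(\omega/\Omega)e^{\sigma^2|\omega|^2/2}$, so that $k*\psi=\phi$. Integration by parts gives, for each integer $r\ge1$,
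$$|\psi(x)|\le C_r(\ln N)^rN^{(1-\epsilon)/2}\,\Omega^d(1+\Omega|x|)^{-r}.$$
Fix one class, drop its subscript from $f$ and $u$, and let $\theta=\psi*u$. Then $\int\theta=0$ and $\|\theta\|_\infty\le C(\ln N)^CN^{-\epsilon/2}\to0$. Since $\Omega\ge m^a$ and $u$ is supported at distance at least $\epsilon$ from $Q^c$, a large $r$ gives $\int_{Q^c}(|\theta|+\theta^2)\le C/m$. The function $q=1_Q(1+\theta)$ therefore satisfies
$$0\le q\le Cf,\qquad\Big|\int q-1\Big|\le\frac Cm,\qquad\|k*q-f\|\le\|\phi*u-u\|+\frac C{\sqrt m}.$$

Give each example in the class the weight $a_i=q(X_i)/(n_\pm f(X_i))$. Then
$$\mathbf E\Big\|\sum a_ik(\cdot-X_i)-k*q\Big\|^2\le\frac CN,\qquad\mathbf E\Big(\sum a_i-1\Big)^2\le\frac Cm.$$
Normalize the weights to sum to one, taking uniform weights if they all vanish. This moves the function by at most $|\sum a_i-1|\,\|k\|$, whose mean square is $O(1/N)$. Finally, $\mathbf E\|\phi*u-u\|^2\le JK^2\delta_\Lambda/n_\pm$. Combining the two classes,
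$$\mathbf E\inf_AISE\le4K^2\delta_\Lambda Jv+O(1/N).\tag{6}$$
Subtract (6) from (5), and note that $1/N=o(T)$ and $V_d\Omega^dv=(1-\epsilon)^{d/2}T$. Let $m\to\infty$, $\Lambda\to\infty$, $K\to\infty$ and $\epsilon\to0$, in that order. □

## Appendix C: Proof of Lemma 2

Partition $\mathbb R^d$ into cubes $Q$ of side $\sigma$. For every $x$ we have $\sum_Q\sigma^d\sup_Qk(\cdot-x)\le C$, and the same holds for $\bar k$. If $Q$ contains an atom $X_i$ of $\mu_-$, equality in (4) gives
$$c\,\sigma^{-d}\mu_-(Q)\le\bar k*\mu_-(X_i)=\bar k*\mu_+(X_i)-h_i-\lambda_-.$$
For a cube that contains data, let $h_Q=\max_{X_i\in Q}|h_i|$. Summing over these cubes,
$$\frac{n_-}n\le C\frac{n_+}n+C\sum_Q\sigma^d(h_Q-\lambda_-)_+.$$
For small $p_0$, it follows that with probability tending to one,
$$\sum_Q\sigma^d(h_Q-\lambda_-)_+\ge c_1,\tag{7}$$
where $c_1>0$ depends only on $d$. Let $\pi_M$ be the fraction of examples with $f(X_j)>M$. Its mean $P\{f>M\}$ tends to zero as $M\to\infty$.

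(a) Let $S_Q=\frac2n\sum_{j:f(X_j)\le M}\sup_Qk(\cdot-X_j)$. By (3),
$$\sum_Q\sigma^d(h_Q-B)_+\le\Gamma:=C\pi_M+\sum_Q\sigma^d(S_Q-B)_+.$$
We have $\mathbf ES_Q\le CM$, $\operatorname{Var}S_Q\le2\mathbf ES_Q/N$ and $\sum_Q\sigma^d\mathbf ES_Q\le C$. Since $(s-B)_+\le s^2/B$,
$$\mathbf E\Gamma\le CP\{f>M\}+C(M+1/N)/B.$$
Choose $M$ and then $B$ to make this less than $c_1/2$ for large $n$. Changing one pattern changes $\Gamma$ by at most $C/n$, so $\operatorname{Var}\Gamma\le C/n$ by the Efron–Stein inequality. Thus $\Gamma<c_1$ with probability tending to one, and (7) forces $\lambda_-\le B$.

(b) By (3),
$$\sum_Q\sigma^dh_Q\le C\pi_M+\frac{2\sigma^d}n\sum_{i\ne j}k(X_i-X_j)1\{f(X_j)\le M\}.$$
The last term has mean at most $2MN$. Since $M$ is arbitrary, the left side tends to zero in probability. At most $n$ cubes contain data, so (7) gives $N(-\lambda_-)_+\ge c_1/2$ with probability tending to one. □

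## Appendix D: Proof of necessity in Theorem 4

If (i) fails, then one of the cases D.1–D.3 holds along a subsequence, or D.4 holds. In each case we find a labeling with $\limsup\mathbf EL_n>L^*$, which contradicts (iii).

We use a measure of local weight. Let $P_n$ be the empirical distribution of all the patterns, and put
$$\Xi_r(z)=\int r^{-d}\big(1+|z-x|/r\big)^{-d-1}\,d(|\mu|+P_n)(x),\qquad\Xi=\Xi_\sigma.$$
If $Z$ is independent of the data and uniform on a fixed set $K$, then $\mathbf E\,\Xi_r(Z)\le C/|K|$. Hence
$$\mathbf P\{\Xi_r(Z)>M\}\le C/(M|K|).\tag{8}$$
For $u\in\{g,G,k*D\}$, the triangle inequality gives
$$|u(z+\sigma t)|+\sigma|\nabla u(z+\sigma t)|\le C\,\Xi(z+\sigma t)\le C(1+|t|)^{d+1}\Xi(z).\tag{9}$$
In (8) and (9), $C$ depends only on $d$. We write $\mathcal B(z,r)$ for a ball.

### D.1 The case $\sigma\ge\sigma_0>0$

Consider first any labeling with $p=1/3$. Choose $r$ with $P\{|x|>r\}<1/24$. With probability tending to one, the Fourier transform of $D$ has modulus at least $1/8$ for $|\omega|\le1/(12r)$. By Plancherel's theorem, $\sigma^d\|k*D\|^2\ge c_0$, where $c_0>0$ depends only on $f$ and $\sigma_0$.

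Compare the solution with uniform weights, for which $\mu=D$. Using (3) and $D(k*D)\ge\|k*D\|^2$, we get $2D(g)\ge\|k*D\|^2-4/N$. So $P_n(\sigma^d|g|)\ge c_0/3$ for large $n$. Fix a ball $K$ with $P(K^c)<c_0/6$. Since $\sigma^d|g|\le1$, with probability tending to one some $X_i\in K$ has $\sigma^d|g(X_i)|\ge c_0/6$. The function $\sigma^dg$ is $(1/\sigma_0)$-Lipschitz.

Now partition $\mathbb R^d$ into congruent cubes $Q$ of diameter less than $c_0\sigma_0/6$. In each cube, label a subset of probability $P(Q)/3$ positive and the rest negative. Then $L^*=0$, but $g$ has constant sign on the cube containing $X_i$. So $L_n\ge\min P(Q)/3>0$, where the minimum is over the finitely many cubes of positive probability that meet $K$.

### D.2 The case $N\to0$

Choose a bounded set $K$ with $0<P(K)\le p_0$, on which $f$ is bounded above and away from zero. Let $\eta=\frac23 1_K$, and let $Z$ be uniform on $K$. Since $\mathbf EL_n-L^*\ge c\,\mathbf P\{g(Z)<0\}$, it suffices to bound this probability below.

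Put $r=n^{-1/d}$, so that $r/\sigma\to\infty$. Consider the event that $\mathcal B(Z,3r)$ contains exactly one example $X_i$, and that it is negative and lies in $\mathcal B(Z,r)$. By Lebesgue differentiation and Fatou's lemma, its probability has positive lower limit. By (8) and Lemma 2(b), this remains true if we also require $\Xi_r(Z)\le M$, for a large fixed $M$, and $\lambda_-\le-c/N$.

On this event, every other example $x$ satisfies $|x-X_i|\ge\frac23|x-Z|\ge2r$. For large $n$, both $k(x-X_i)$ and $\bar k(x-X_i)$ are then at most $r^{-d}(1+|x-Z|/r)^{-d-1}$. By (3) and (4),
$$-\bar k(0)\,\mu_-\{X_i\}-M\le G(X_i)\le2M-c/N.$$
Hence $\mu_-\{X_i\}\ge c'/n$ for large $n$. Bounding the positive atoms by $\Xi_r(Z)\le M$ again,
$$(2\pi\sigma^2)^{d/2}g(Z)\le-\frac{c'}ne^{-r^2/(2\sigma^2)}+\frac Mne^{-r^2/\sigma^2}<0.$$

### D.3 The case $N\to N_0\in(0,\infty)$

Use the same $K$, $\eta$ and $Z$, and take $B$ from Lemma 2(a). Consider the two events
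$$\sup_{\mathcal B(Z,\sigma)}\frac1n\sum_{j\in I_+}k(\cdot-X_j)\le M_0,\qquad\#\{j\in I_-:X_j\in\mathcal B(Z,\sigma)\}\ge J.$$
They are independent given $Z$ and the labels. The supremum is at most $\frac Cn\sum_{I_+}k_{2\sigma}(Z-X_j)$, whose conditional mean tends almost surely to $\frac23Cf(Z)$. So for a large fixed $M_0$, the first event eventually has conditional probability at least $1/2$. The count in the second event has a Poisson limit with positive mean. By Fatou's lemma, for each fixed $J$ the probability of the intersection has positive lower limit. This remains true if we also require $\lambda_-\le B$ and $\Xi(Z)\le M$, for a large $M$ depending on $J$.

On this event, a negative $X_i\in\mathcal B(Z,\sigma)$ has $h_i\le M_0-c(J-1)/N$. Choose $J$ so that this is at most $-B-1$. Then (4) gives $k*g(X_i)=G(X_i)\le-1$. By (9), there are $L,\delta>0$, depending only on $M$ and $d$, such that $g\le-1/2$ at some point of $\mathcal B(Z,L\sigma)$, and $g<0$ within distance $\delta\sigma$ of that point.

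Let $W$ be independent and uniform on $\mathcal B(0,L+\delta)$. We have shown that $\liminf\mathbf P\{g(Z+\sigma W)<0\}>0$. As $\sigma\to0$, the law of $Z+\sigma W$ tends to that of $Z$ in total variation. Therefore $\liminf\mathbf P\{g(Z)<0\}>0$.

### D.4 The case $\sigma\to0$, $N\to\infty$, $f\notin L_2$

We first record a local law of large numbers.

**Lemma 3:** Let $y_i=y(X_i)$ for a function $y$ that may depend on $n$. Let $Z$ be uniform on a fixed set $K\subset\{f>0\}$ with $0<|K|<\infty$. Let $|\tilde y|\le1$, with $\tilde y=y$ almost everywhere on $K$. For fixed $L,\delta>0$, with probability tending to one:

- (a) $|k*D-f(Z)\,k*\tilde y|\le\delta$ throughout $\mathcal B(Z,L\sigma)$;
- (b) every ball of radius $\delta\sigma$ inside $\mathcal B(Z,L\sigma)$ contains an example that lies in $K$.

*Proof:* Almost every $z\in K$ is a Lebesgue point of $f$ and of $1_K$. At such a point, uniformly on $\mathcal B(z,L\sigma)$,
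$$|k*(yf)-f(z)\,k*\tilde y|\le k*|f-f(z)|+2f(z)\,k*1_{K^c}\to0.$$
At each point of this ball, $k*D$ has mean $k*(yf)$ and variance at most $k*f/N\to0$. This proves (a) on any finite net, and (8) and (9) extend it to the ball. For (b), the expected number of examples in $K\cap\mathcal B(z+\sigma t,\delta\sigma/2)$ tends to infinity for each fixed $t$, and finitely many $t$ suffice. □

Take $B$ from Lemma 2(a) with $N_0=1$. Let $F_0=\{f\ge B_1\}$, where $B_1\ge2B+2$ is so large that $P(F_0)\le p_0$. Since $f\notin L_2$, we have $0<|F_0|<\infty$. Let $Z$ be uniform on $F_0$. For measurable $F\subset F_0$, let $e_n(F)=\mathbf P\{g(Z)\ge0\}$ under $\eta=1_F$.

**Claim:** For every $F\subset F_0$ and $\epsilon\in(0,1)$, and all large $n$, there is $F_n\subset F_0$ with $P(F\triangle F_n)<\epsilon$ and $e_n(F_n)<\epsilon$.

The claim finishes the proof. The subsets of $F_0$, modulo null sets, form a complete metric space under $P(F\triangle F')$. Each $e_n$ is continuous, since $|e_n(F)-e_n(F')|\le nP(F\triangle F')$. So the sets $\{F:e_n(F)<1/l\text{ for some }n\ge l\}$, $l=1,2,\dots$, are open and dense. By Baire's theorem, their intersection contains an $F$ with $P(F)>0$. For this labeling $L^*=0$ and $\liminf e_n(F)=0$. Since $F\subset F_0$ and $P$ is absolutely continuous, the expected error rate on the positive class tends to one along a subsequence.

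*Construction of $F_n$.* Fix $L>12/\epsilon$, and consider the slabs
$$\{x:\ x_1/\sigma\in L\mathbb Z+[-3,3]\}.$$
Their probability tends to $6/L<\epsilon/2$. By (8), fix $M$ with $\mathbf P\{\Xi(Z)>M\}<\epsilon/3$ for every labeling. Let $\Lambda\ge4B$ be a constant, chosen at the end in terms of $L$, $M$ and $B$ only.

For every $t$ we have $\int_{\{f>t\}}f^2=\infty$. Using dyadic level sets and inner regularity, choose finitely many disjoint compact sets $E_j\subset F_0$ of positive measure, and numbers $M_j>\Lambda$, such that
$$M_j\le f\le2M_j\text{ on }E_j,\qquad\sum_jM_j^2|E_j|>12\Lambda.\tag{10}$$
Take the levels so high that $E=\bigcup E_j$ has $P(E)<\epsilon/2$ and $|E|<\epsilon|F_0|/3$. Define $R_j>0$ by $e^{-R_j^2/2}=\Lambda/M_j$.

On $E_j$, let $F_n$ be the set where $\cos(R_jx_1/\sigma)>0$. Off $E$, let $F_n$ be $F$ with the slabs removed. For large $n$, $P(F\triangle F_n)<\epsilon$ and $P(F_n)$ is bounded away from zero. By Lemma 2(a), $\lambda_-\le B$ with probability tending to one.

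*Step 1: $\lambda_+>\Lambda/4$ with probability tending to one.* Since $B\le\Lambda/4$, it suffices to show that the event $\mathcal E=\{\max(\lambda_+,\lambda_-)\le\Lambda/4\}$ has vanishing probability.

Fix $j$. Let $Z_j$ be uniform on $E_j$, and put $\varphi(x)=\cos(R_jx_1/\sigma)$ and $\tilde y=\operatorname{sign}\varphi$. Let $w$ be the uniform density on $[-L_j\sigma,L_j\sigma]^d$, where $L_j$ is a multiple of $\pi/R_j$. Put
$$\kappa=\big|w*(\bar k\,e^{\mathrm iR_jx_1/\sigma})\big|.$$
The norm $\|\kappa\|_1$ does not depend on $\sigma$. As $L_j\to\infty$, it tends to $|\int\bar k\,e^{\mathrm iR_jx_1/\sigma}|=e^{-R_j^2}$. Fix $L_j$ so that $\|\kappa\|_1\le2\Lambda^2/M_j^2$. Since $G=\bar k*\mu$,
$$|w*(\varphi G)|\le\kappa*|\mu|.\tag{11}$$

On $\mathcal E$, (3) and (4) give $\tilde y\,(k*D-G)\le\Lambda/4+1/N$ at every example in $E_j$. Fix a small $\delta$. By Lemma 3(b), with probability tending to one, each point of the cube $Z_j+\operatorname{supp}w$ is within $3\delta\sigma$ of such an example in the same stripe of $\varphi$. Apply (8) and (9), and recall that $\delta$ is arbitrary. On $\mathcal E$ we obtain
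$$\varphi\,(k*D-G)\le\Lambda/4+o_{\mathbf P}(1)\quad\text{uniformly on the cube.}$$
The cube spans whole periods of $\varphi$, so the average of $\varphi\cdot(k*\tilde y)$ over it is $\frac2\pi e^{-R_j^2/2}$. By Lemma 3(a) and $f(Z_j)\ge M_j$, on $\mathcal E$,
$$w*(\varphi G)(Z_j)\ge\Big(\frac2\pi-\frac14\Big)\Lambda-o_{\mathbf P}(1).$$
Note that $2/\pi-1/4>1/3$. By (11) and Markov's inequality, on $\mathcal E$ and outside an event of vanishing probability, $\kappa*|\mu|\ge\Lambda/3$ on at least half of $E_j$.

Let $O_j$ be fixed disjoint open neighborhoods of the $E_j$. The function $\kappa$ is a fixed integrable function rescaled to width $\sigma$, so
$$\frac{\Lambda|E_j|}6\le\int_{E_j}\kappa*|\mu|\le\frac{2\Lambda^2}{M_j^2}|\mu|(O_j)+o(1).$$
Solving for $|\mu|(O_j)$, summing over $j$ and using (10) gives $\sum_j|\mu|(O_j)>1$ for large $n$. This is impossible, so $\mathbf P(\mathcal E)\to0$.

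*Step 2: the positive part is small at $Z$.* Suppose $\lambda_+>\Lambda/4$ and $\Xi(Z)\le M$. If $X_i=Z+\sigma t$ is an atom of $\mu_+$, then (3), (4) and (9) give
$$\Lambda/4<h_i-G(X_i)\le CM(1+|t|)^{d+1}.$$
Since $k_1(t)\le C(1+|t|)^{-2d-2}$, it follows that
$$k*\mu_+(Z)\le\frac{CM}\Lambda\,\Xi(Z)\le\frac{CM^2}\Lambda,\tag{12}$$
where $C$ depends only on $d$.

*Step 3: the negative part is not small at $Z$.* Apply Lemma 3 with $K=F_0\setminus E$ and a function $\tilde y$ equal to $-1$ on all the slabs. Given $Z\in K$, with probability tending to one there is an example $X_i\in K\cap\mathcal B(Z,L\sigma)$ within distance $\sigma$ of the central hyperplane of a slab. This example is negative, and $k*\tilde y(X_i)\le-0.9$. Since $f(Z)\ge2B+2$, Lemma 3(a) and (3) give $h_i\le-B-1$, again with probability tending to one. By (4),
$$\bar k*\mu_-(X_i)\ge-G(X_i)\ge1.$$
If $\Xi(Z)\le M$, atoms outside $\mathcal B(Z,L'\sigma)$ contribute at most $1/2$ to the left side, for some $L'$ depending only on $L$, $M$ and $d$. Thus $\mu_-(\mathcal B(Z,L'\sigma))\ge\sigma^d/2$, and
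$$k*\mu_-(Z)\ge c_2,\tag{13}$$
where $c_2>0$ depends only on $L$, $M$ and $d$.

Choose $\Lambda$ so that $CM^2/\Lambda<c_2$. By (12) and (13), $g(Z)<0$ unless $Z\in E$, or $\Xi(Z)>M$, or an event of vanishing probability occurs. Hence $e_n(F_n)\le2\epsilon/3+o(1)$. This proves the claim and Theorem 4. □
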